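# Which One-bit Signals Are Bandlimited: an Arithmetic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph signal sampling methods for one-bit matrix completion assume that a user's ratings are both zero-one valued and bandlimited. We ask which bandwidths are compatible with zero-one values. For Laplacians of finite graphs with integer weights, we give the complete answer outside the interval $(4,9/2)$. Below $4$, the possible bandwidths are exactly the numbers $4\cos^2(\pi/N)$ with $N$ **composite**. Above $9/2$, they are exactly the algebraic integers $\omega$ whose conjugates all lie in $(0,\omega]$. We also prove an uncertainty principle that does not depend on the graph. A one-bit signal of bandwidth at most $4\cos^2(\pi/N)$ has density at least $1/N$, and for large $N$ the least possible density is exactly $1/\lfloor N/2\rfloor$.

## 1 Introduction

In inductive one-bit matrix completion, a new user is a vector $y\in\{0,1\}^V$ indexed by items, and only some of its ones are observed. Chen et al. (2023) regard $y$ as a signal on an item-item graph and reconstruct it with a spectral filter. Both of their error bounds assume that $y$ lies in a Paley–Wiener space $\mathrm{PW}_\omega$, the span of the Laplacian eigenvectors with eigenvalue at most $\omega$.

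This assumption comes from the sampling theory of real-valued signals (Pesenson, 2008), where a low-pass filter supplies as many bandlimited signals as one likes. Filtering destroys zero-one values, however, so it is unclear when the assumption can hold for ratings. We therefore ask: *which numbers are bandwidths of one-bit signals, and how sparse can a one-bit signal of low bandwidth be?*

The closest work in signal processing is by Anis et al. (2019), who find the limit of an estimate of the bandwidth of class indicators on random geometric graphs. In algebraic graph theory, Estes (1992) and Salez (2015) determine which numbers are eigenvalues of graphs. A bandwidth is more demanding than an eigenvalue, because one zero-one vector must excite it and be orthogonal to every higher eigenspace (see **Appendix A** for related work).

There are two challenges. A smooth signal can live on a graph with large degrees and large eigenvalues, so lower bounds cannot come from classifying graphs with small spectrum. In the other direction, a construction must control every excited eigenvalue while keeping the signal and the edge weights integral. Our contributions are:

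- **Classification below four.** The bandwidth $4\cos^2(\pi/N)$ occurs if and only if $N$ is composite (Theorem 4).
- **A sharp uncertainty principle.** Bandwidth below $4$ forces a density bound that holds on all graphs. For large $N$, paths are extremal (Theorem 5).
- **Classification above nine halves.** Galois conjugation is the only obstruction in this range (Theorem 7).

## 2 Preliminaries

Let $G$ be a finite connected graph on $V$ with positive integer edge weights, and let $L=D-A$ be its Laplacian. We write $\langle f\rangle$ for the average of $f$ over $V$, and $f_\lambda$ for the projection of $f$ on the $\lambda$-eigenspace.

The operators of Chen et al. are multiples of $L$ in the regular case. On a $d$-regular graph, the normalized Laplacian is $L/d$. If every item has $d$ raters and every user rates $c$ items, their hypergraph Laplacian is $L/(cd)$, with co-occurrence counts as weights. Proposition 6 covers irregular data.

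**Definition 1 (One-bit signal).** A one-bit signal is a nonconstant $y\in\{0,1\}^V$. Its density is $\alpha=\langle y\rangle$.

**Definition 2 (Bandwidth).** The spectrum of $y$ is $\{\lambda:y_\lambda\ne0\}$, and the bandwidth $\omega(y)$ is its largest element. Let $\mathcal B$ be the set of bandwidths of all one-bit signals on all graphs.

**Definition 3 (Admissibility).** A number $\omega$ is admissible if it is an algebraic integer whose conjugates all lie in $(0,\omega]$.

Since $L$ and $y$ are integral, every Galois automorphism $\sigma$ satisfies $\sigma(y_\lambda(v))=y_{\sigma\lambda}(v)$. The spectrum of $y$ is thus closed under conjugation, so every element of $\mathcal B$ is admissible. Put
$$\omega_N=4\cos^2(\pi/N)=2+2\cos(2\pi/N).$$
By Kronecker (1857), an algebraic integer with all conjugates in $[0,4]$ equals $2+\zeta+\zeta^{-1}$ for a root of unity $\zeta$. Hence the admissible numbers below $4$ are the $\omega_N$ with $N\ge3$. If $\omega(y)\le\omega_N$, every such $\zeta$ arising in the spectrum of $y$ has order between $2$ and $N$.

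## 3 One-bit Signals of Low Bandwidth

### 3.1 Possible Bandwidths

**Theorem 4 (Classification below four).** For $N\ge3$, we have $\omega_N\in\mathcal B$ if and only if $N$ is composite.

**Remark.** A zero-one signal has the least variance among integer signals with the same mean. For prime $N$, the component of $y$ on $\omega_N$ and its conjugates would be an integer signal, and removing it would lower the variance. The proof is in **Appendix C**.

### 3.2 Density Analysis

**Theorem 5 (Uncertainty principle).** Let $y$ be a one-bit signal with $\omega(y)\le\omega_N$.

1. Its density is at least $1/N$.
2. If $N$ exceeds an absolute constant, its density is at least $1/\lfloor N/2\rfloor$. A single vertex of a path on $\lfloor N/2\rfloor$ vertices attains this bound.

**Remark.** The least density is therefore asymptotic to $\sqrt{4-\omega}/\pi$ as $\omega\uparrow4$. No bound holds at $\omega=4$, which is the bandwidth of a single vertex of any even cycle. The proof in **Appendix D** starts a discrete wave at $y$ and shows that its values must stay almost entirely in $\{0,1\}$.

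A weaker bound with the same threshold holds without integrality.

**Proposition 6.** Let $\widetilde L$ be positive semidefinite. Suppose its nonzero off-diagonal entries are at most $-\eta<0$ and form a connected graph. Then a one-bit signal of density $\alpha\le1/2$ has bandwidth at least $4\eta(1-2\alpha)$ with respect to $\widetilde L$.

## 4 One-bit Signals of Prescribed Bandwidth

**Theorem 7 (Classification above nine halves).** Every admissible $\omega>9/2$ is the bandwidth of a one-bit signal on a connected simple graph.

### 4.1 Problem Formulation

We build a Markov chain and then turn it into a graph. All chains are finite and run in continuous time, with rates $q$ reversible for a positive law $\pi$.

**Definition 8 (Realization).** A chain realizes a matrix $Q$ through a vector-valued function $\Phi$ if each row $q(x,\cdot)$ is a convex combination of nonnegative *integer* rows $n$ satisfying
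$$\sum_{x'}n(x')\big(\Phi(x)-\Phi(x')\big)=Q\Phi(x).$$

**Lemma 9.** If a chain realizes $Q$ through $\Phi$, then there is a finite simple graph, possibly disconnected, with a map from its vertices onto the states under which $L\Phi=Q\Phi$.

### 4.2 Construction

The signal will be the spin at the root of a rarely branching tree on which neighboring spins are exchanged. The sum of the leaf spins has large variance, so a more complicated system can be attached to it with negligible rounding errors. Lemma 10 designs that system and Lemma 11 realizes it.

A Jacobi matrix is a symmetric tridiagonal matrix with negative entries next to the diagonal. We index it from $0$.

**Lemma 10.** Let $\omega>9/2$ be admissible. There are $b_0,b_1,\ldots\in\{1,2\}$, with products $h_j=b_0\cdots b_{j-1}$, such that for infinitely many $t$ some index $k$ and some Jacobi matrix $J$ of size $O(t)$ satisfy the following. Constants depend only on $\omega$.

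- (a) The spectrum of $J$ lies in $[t^{-O(1)},\omega]$ and contains $\omega$.
- (b) We have $b_0=b_{k-1}=1$ and $h:=h_{k-1}=2^{\lfloor t/4\rfloor}$. Moreover $J_{00}=3$, $J_{jj}=1+b_j$ for $0<j<k$, and $J_{j,j+1}=-\sqrt{b_j}$ for $j<k$.
- (c) The block $J_*$ on the indices $\ge k$ preserves a lattice $\Lambda$ with $e_k\in\Lambda$ and $e_k\cdot\Lambda\subset\mathbb Z$. This lattice has covering radius $O(\sqrt t)$ and covolume at least $e^{-O(t^2)}$.

**Lemma 11.** There is an absolute constant $\kappa$ such that the following holds for all large $K$. Let $s\le K$, and let $\Lambda\subset\mathbb R^s$ be a lattice with covering radius at most $K$ and covolume at least $e^{-K}$. Let $Q$ be a symmetric matrix that preserves $\mathbb Z\oplus\Lambda$, has nonpositive off-diagonal entries, and has spectrum in $[1/K,K]$.

Then for every power of two $h\ge K^\kappa$, some chain on a space $\{\pm\frac12\}^h\times\mathcal X$ realizes $Q$ through $(\sum_i\sigma_i,W)$, where $W:\mathcal X\to\Lambda$. Under $\pi$, the spins $\sigma$ are uniform and independent of the $\mathcal X$-coordinate, and $W$ has mean zero and covariance $(h/4)I$.

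**Remark.** The number $9/2$ is the top of the Laplacian spectrum of three infinite paths joined at a vertex. It enters only because the tree must branch. The proofs are in **Appendix F**.

## 5 Examples

The table lists the first admissible numbers. Signals are given by their supports in the cycle $C_n$.

| $N$ | $\omega_N$ | Signal with this bandwidth |
|---|---|---|
| 3 | 1 | none on any graph |
| 4 | 2 | $\{0,1\}\subset C_4$ |
| 5 | 2.618… | none on any graph |
| 6 | 3 | $\{0,1\}\subset C_6$ |
| 7 | 3.246… | none on any graph |
| 8 | 3.414… | $\{0,1\}\subset C_8$ |
| 9 | 3.532… | $\{0,1,3,4,6,7\}\subset C_{18}$ |

Every $\omega_N$ is a Laplacian eigenvalue of a path. The *largest* Laplacian eigenvalue of a graph is below $4$ only for paths and odd cycles, where it equals $\omega_N$ with $N$ even. So $\mathcal B$ differs both from the set of eigenvalues and from the set of spectral radii.

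## 6 Conclusion

We have determined the bandwidths of one-bit signals outside $(4,9/2)$. Below $4$, zero-one values exclude the prime members of Kronecker's sequence and force a density bound that holds on every graph. Above $9/2$, every admissible number occurs.

## A Related Work

**Bandlimited and one-bit signals.** Graph uncertainty principles usually depend on the geometry or the eigenvectors of a given graph (Agaskar & Lu, 2013; Perraudin et al., 2016; Lenz et al., 2016). On the hypercube, bandwidth is twice the polynomial degree, and degree $d$ forces density at least $2^{-d}$ (Nisan & Szegedy, 1994). Theorem 5 is a bound of the second kind for all graphs at once. Maly & Veselovska (2026) encode a bandlimited signal by a one-bit signal, which need not itself be bandlimited.

**Prescribed eigenvalues.** Estes (1992) proved that every totally real algebraic integer is an adjacency eigenvalue, and Salez (2015) showed that trees suffice. Neither theorem bounds the other eigenvalues by the prescribed one. Nakatsukasa et al. (2013) study a transition in the shape of Laplacian eigenvectors at the eigenvalue $4$.

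**Techniques.** The prime obstruction is analogous to Serre's resultant-one obstruction for Jacobians (Serre, 2020). The first part of Theorem 5 is a Delsarte-type positivity argument, and the boxes in the second part adapt the usual proof of the $2^{-d}$ bound. Section 4 uses the linear drift of the exclusion process (Spitzer, 1970), Gelfand–Levitan insertion of eigenvalues, and rounding in the manner of Beck & Fiala (1981).

## B Limitation and Future Work

**The remaining interval.** We do not determine $\mathcal B\cap(4,9/2)$. It is nonempty, since the largest Laplacian eigenvalue of any tree is the bandwidth of a single vertex.

**Small $N$.** For small $N$, Theorem 5 gives the least density only up to a factor of about two.

**Scope.** The results concern exact bandlimitedness. After normalization, the thresholds shrink as the degrees grow. The graphs of Theorem 7 are very large.

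## C Proof of Theorem 4

**Composite $N$.** Let $n$ be even and $\zeta^n=1$. On $C_n$, the character $x\mapsto(-\zeta)^x$ has eigenvalue $2+\zeta+\zeta^{-1}$. This eigenvalue is in the spectrum of $y$ exactly when $Y(-\zeta)\ne0$, where $Y(z)=\sum_xy(x)z^x$.

For even $N$, take $Y=1+z$ on $C_N$. Only $\zeta=1$ is missing, so the bandwidth is $\omega_N$.

For odd $N=ab$ with $a,b\ge3$, take $Y=(1+z)(1+z^b+\dots+z^{(a-1)b})$ on $C_{2N}$. If $\zeta^N=1$, then $Y(-\zeta)=2(1-\zeta)/(1+\zeta^b)$, which vanishes only at $\zeta=1$. If $\zeta^N=-1$, then $Y(-\zeta)=0$ unless the order of $\zeta$ divides $2b<N$. The bandwidth is again $\omega_N$.

**Prime $N$.** Suppose $\omega(y)=\omega_p$ for an odd prime $p$. Let $F$ be the product of the minimal polynomials of $\omega_2=0,\omega_3,\dots,\omega_{p-1}$. With $\zeta=e^{2\pi i/p}$, the number $F(\omega_p)$ is a product of factors
$$\zeta+\zeta^{-1}-\eta-\eta^{-1}=\zeta^{-1}(1-\zeta\eta)(1-\zeta\eta^{-1}),$$
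where $\eta$ has order between $2$ and $p-1$. The order of $\zeta\eta^{\pm1}$ is not a prime power, so each factor is a unit. Hence some $H\in\mathbb Z[x]$ satisfies $HF=1$ at $\omega_p$ and at all its conjugates.

The integer signal $g=H(L)F(L)y$ is then the orthogonal projection of $y$ on the eigenspaces of these conjugates. In particular $g\ne0$ and $\langle g\rangle=0$. But
$$\langle g^2\rangle=\langle g\,(y-\tfrac12)\rangle\le\tfrac12\langle|g|\rangle\le\tfrac12\langle g^2\rangle,$$
which is a contradiction. ∎

## D Proof of Theorem 5

Define $T_j\in\mathbb Z[x]$ by $T_j(z+z^{-1})=z^j+z^{-j}$, and consider the integer signals $a_j=a_{-j}=T_j(2I-L)y$. Put $c_{-1}=2\alpha$, and $c_\zeta=y_{2+\zeta+1/\zeta}$ for every other root of unity $\zeta$. Then $c_1=0$ and
$$a_j=\sum_\zeta c_\zeta(-\zeta)^j,\qquad\langle a_j\rangle=2\alpha.$$
Since $T_j^2=T_{2j}+2$ and $\langle y^2\rangle=\alpha$,
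$$0\le\langle a_j(a_j-1)\rangle=\langle y\,a_{2j}\rangle=2\alpha^2+\sum_{\zeta\ne\pm1}\langle c_\zeta^2\rangle\zeta^{2j}.\tag{1}$$

**Proof of the first part.** Let $w_j=\big(\sin(\pi j/N)/(\pi j/N)\big)^2$, with $w_0=1$. By Poisson summation, $\sum_{j\in\mathbb Z}w_je^{ij\phi}$ equals $N$ at $\phi=0$ and vanishes on $[2\pi/N,\,2\pi-2\pi/N]$. The $w$-weighted sum of (1) is therefore $2N\alpha^2$. Its term $j=0$ alone is $2\alpha$, so $\alpha\ge1/N$.

**Proof of the second part.** Put $n=\lfloor N/2\rfloor$. The path on $n$ vertices has largest eigenvalue $\omega_{2n}\le\omega_N$, which gives sharpness. Suppose now that $N$ is large and $\alpha<1/n$. We use the following facts.

**Lemma 12.**

- (i) A vanishing sum of at most eight roots of unity of odd order splits into rotated regular triangles, pentagons and heptagons.
- (ii) Two unit complex numbers are determined by their sum, if it is nonzero.
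- (iii) Four roots of unity of odd order are determined by their sum $\beta$, if $|\beta|\ne1$.

*Proof.* Part (i) follows from Theorem 3 and Table 1 of Poonen & Rubinstein (1998, arXiv numbering). Every other minimal relation of weight at most eight in that table contains two terms whose ratio has even order. Part (ii) is plane geometry.

For (iii), squaring the roots is a Galois automorphism, so $\beta$ determines the power sums $p_1,p_2,p_4$. It therefore determines the elementary symmetric functions $e_1,e_2$. On the unit circle $e_3=\bar e_1e_4$, so Newton's identity reads
$$p_4=e_1^4-4e_1^2e_2+2e_2^2+4(|\beta|^2-1)e_4.$$
This determines $e_4$ and $e_3$. ∎

*Step 1: choosing a vertex.* Let $\mathbb F=\mathbb Q(e^{2\pi i/15})$. Call $v$ exceptional if, for some $\zeta$ with $\zeta^2$ of order $d\ge2$, one of the numbers $d(c_\zeta\pm c_{-\zeta})(v)$ is a nonzero algebraic integer in $\mathbb F$.

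After conjugating, we may assume that this number has modulus at least $1$. It is constant as $\zeta$ runs over its Galois orbit $O$ over $\mathbb F$, and $|O|\ge\varphi(d)/8$. Writing $\Gamma_O=\sum_{\zeta\in O}c_\zeta$, we get
$$|\Gamma_O(v)|+|\Gamma_{-O}(v)|\ge\varphi(d)/(8d)\ge c/\log N$$
for an absolute $c>0$. By orthogonality of eigenspaces, $\sum_O\langle\Gamma_O^2\rangle\le4\alpha$, where the sum omits the orbits of $\pm1$. So the exceptional vertices form a fraction $O(\log^2N/N)$ of $V$.

By (1), the average of $a_j(v)(a_j(v)-1)$ over $j$ and $v$ is $2\alpha^2$. Fix a non-exceptional $v$ at which the average over $j$ is at most $4\alpha^2$. Put $f_\epsilon(t)=a_{2t+\epsilon}(v)$ for $\epsilon=0,1$. These periodic integer sequences have mean $2\alpha$, and their negative parts have mean $O(N^{-2})$.

For $\chi=\zeta^2$, the coefficient of $\chi^t$ in $f_\epsilon$ is
$$\hat f_\epsilon(\chi)=(-\zeta)^\epsilon\,\big(c_\zeta+(-1)^\epsilon c_{-\zeta}\big)(v).\tag{2}$$
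Call the order $d$ of a character with nonzero coefficient an *order of the sequence*. Either $d\le n$, or $d$ is odd and $n<d\le N$. In the second case we choose $\zeta$ of order $d$, so that $c_{-\zeta}=0$.

*Step 2: boxes.* Let $f$ be any nonzero periodic sequence, and let $d$ be an order of $f$ that is maximal under divisibility. By the Chinese remainder theorem, a residue modulo the period is described by a string of base-$p$ digits for each prime $p$. A *box* is obtained by letting the lowest $v_p(d)$ digits vary for each $p$ and fixing all others. The boxes partition a period, and each is a complete residue system modulo $d$.

For $\chi$ of order $d$ and every box $B$,
$$\sum_{t\in B}f(t)\chi^{-t}=d\hat f(\chi)=:\beta.\tag{3}$$
Indeed, characters of order $d$ are orthogonal on $B$. Every other character of $f$ is independent of the highest free digit for some $p$, and summing $\chi^{-t}$ over that digit gives zero. Choose $\chi$ with $\beta\neq0$. Then $f$ is nonzero somewhere in every box, which proves:

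$(*)$ A nonzero integer sequence whose orders are at most $N$ has mean absolute value at least $1/N$.

*Step 3: rigidity.* Apply (3) to $f=f_\epsilon$. Here $d\ge2$, because $2\alpha$ is not an integer. By (2), $\beta=(-\zeta)^\epsilon\gamma$ for a real algebraic integer $\gamma$, and $\gamma\notin\mathbb F$ by the choice of $v$. In particular $|\beta|\ne1$.

All but a fraction $O(1/N)$ of the boxes have $f\ge0$. Each such box writes $\beta$ as a sum of $\sum_Bf$ roots of unity of order dividing $d$. Let $k$ be the least length of any such sum. The average of $\sum_B|f|$ over boxes is $2\alpha d+O(1/N)$, so
$$2\le k\le2\alpha d+O(1/N).$$
Hence $d\ge n/2$ and $k\le4$, and $k=2$ whenever $d\le n$. We claim that
$$2\alpha=k/d\quad\text{if }d\le n\text{ or }k=4.\tag{4}$$

In both cases $2\alpha d\le k+O(1/N)$, and the shortest sum is unique by Lemma 12. So all but a fraction $O(1/N)$ of the boxes carry exactly that sum, and the remaining boxes contribute $O(1/N)$ to the average of $\sum_B|f|$. Let $f^*$ be the $d$-periodic sequence that carries the shortest sum on every box. Then $f-f^*$ has mean absolute value $O(N^{-2})$, so it vanishes by $(*)$. This proves (4).

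*Step 4: contradiction.* A maximal order $d\le n$ would give $\alpha=1/d\ge1/n$. So every maximal order $d$ of $f_0$ or $f_1$ is odd and exceeds $n$. By (2), it is a maximal order of both sequences, with the same $\gamma$. Thus $\gamma$ and $-\gamma$ have shortest representations by $d$-th roots of unity, of lengths $k_0,k_1\in\{2,3,4\}$.

Suppose $k_0,k_1\le3$. By Lemma 12(i), the two representations together form a pentagon or two triangles.

- For a pentagon, $\gamma=\eta u$ with $u\in\mathbb F$ and $\eta$ of odd order. Since $\gamma$ is real, $\eta^2=\bar u/u\in\mathbb F$. Hence $\eta\in\mathbb F$ and $\gamma\in\mathbb F$.
- For two triangles, $\gamma=\eta-\eta'$ with $\eta,\eta'$ of odd order. Since $\gamma$ is real, $\eta+\bar\eta'=\bar\eta+\eta'\ne0$. Lemma 12(ii) then gives $\gamma=0$.

Both are impossible, so (4) gives $2\alpha=4/d$. In particular $d$ is the only maximal order, and $f_0,f_1$ have period $d$. Their negative parts have mean less than $1/d$, so both sequences are nonnegative, with sum $4$ over a period.

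By (3), $\sum_{j\bmod2d}a_j(v)\zeta^{-j}=\gamma-\gamma$ is a vanishing sum of eight roots of unity. These must form a triangle and a pentagon, so they are the roots of some $(x^3-\eta^3)(x^5-\eta'^5)$. This polynomial is real because $a_{-j}=a_j$. Hence $\eta^3=\eta'^5=1$ and $\gamma\in\mathbb F$, a contradiction. ∎

## E Proof of Proposition 6

Let $\omega$ be the bandwidth. We may assume that $\tau=\omega/(4\eta)<1$. Let $S_j$ be the set of vertices at distance $j$ from the support $S_0$ of $y$.

For $j\ge1$, the monic Chebyshev polynomial $p_j$ of degree $j$ on $[0,\omega]$ is bounded there by $2(\omega/4)^j$. On $S_j$ only shortest paths contribute to $p_j(\widetilde L)y$, and they all have the same sign. So $|p_j(\widetilde L)y|\ge\eta^j$ on $S_j$, and comparing norms gives $|S_j|\le4\tau^{2j}|S_0|$.

Summing over $j$ yields $1/\alpha\le(1+3\tau^2)/(1-\tau^2)$. Hence $\tau^2\ge(1-\alpha)/(1+3\alpha)\ge(1-2\alpha)^2$. ∎

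## F Proof of Theorem 7

Take $J$ from Lemma 10 with $t$ large, and put
$$Q=\begin{pmatrix}1&-e_k^\top\\-e_k&J_*\end{pmatrix}.$$
This matrix preserves $\mathbb Z\oplus\Lambda$. It is dominated by a principal block of $J$, so $Q\preceq\omega I$.

Extend a vector $(x,w)$ by giving it the entries $x\sqrt{h_j/h}$ at $j<k$. The $J$-form of the extension exceeds the $Q$-form of $(x,w)$ by $2x^2/h$. Thus $\lambda_{\min}(Q)\ge\lambda_{\min}(J)-2/h$. Since $h$ is exponential in $t$, Lemma 11 applies with $K=t^{O(1)}$.

Take the tree with levels $0,\dots,k-1$ in which each non-leaf vertex of level $j$ has $b_j$ children. It has $h$ leaves. Put a spin $\pm\frac12$ on every vertex, and run the following moves together:

- exchange the two spins of each edge at rate $1$;
- flip the root spin at rate $1$;
- run the chain of Lemma 11 on the leaf spins and $\mathcal X$.

All three are reversible for the product law. Let $\xi_j$ be $h_j^{-1/2}$ times the sum of the spins in level $j$ for $j<k$, and let $\xi_j=W_j/\sqrt h$ for $j\ge k$. By (b), the combined chain realizes $J$ through $\xi$. Also, $\xi$ has covariance $I/4$.

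On the graph given by Lemma 9, the signal $y=\frac12+\xi_0$ is zero-one valued. Expanding in unit eigenvectors $u$ of $J$ gives $\xi_0=\sum_uu_0\,(u\cdot\xi)$. Each $u\cdot\xi$ is a nonzero eigenvector of $L$ with the eigenvalue of $u$, and $u_0\ne0$ because $J$ is a Jacobi matrix. By (a), $y$ has bandwidth $\omega$. Restrict it to a connected component on which $y_\omega\ne0$. ∎

### F.1 Proof of Lemma 9

Let $w(x,n)>0$ be $\pi(x)$ times the coefficient of the integer row $n$ in $q(x,\cdot)$. Reversibility says that
$$\sum_nw(x,n)n(x')=\sum_nw(x',n)n(x).$$
This homogeneous integer system has a positive solution, so it has a positive integer solution $w$.

Take $w(x,n)$ vertices over $x$, each with $n(x')$ half-edges aimed at $x'$ for every $x'\ne x$. Match the half-edges from $x$ to $x'$ with those from $x'$ to $x$. The resulting multigraph satisfies $L\Phi=Q\Phi$. To make it simple, replace every vertex by the same large number of copies, and replace parallel edges by disjoint perfect matchings. ∎

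### F.2 Proof of Lemma 10

Constants $c,C>0$ depend only on $\omega$. Let $m$ be the minimal polynomial of $\omega$, and let $\omega'$ range over its roots.

**A periodic matrix.** Fix an odd $\ell\ge3$ with $9/2+6\cdot2^{-\ell}<\omega$. Put $b_j=2$ if $j\equiv(\ell-1)/2\pmod\ell$, and $b_j=1$ otherwise. Let $r=t\ell$. Let $J^0$ be the $r\times r$ Jacobi matrix with off-diagonal entries $-\sqrt{b_j}$ and diagonal entries $1+b_j$, except that the first and last diagonal entries are $3$.

Its quadratic form at $(\sqrt{h_j}f_j)_j$ is
$$2f_0^2+\sum_{j<r-1}h_{j+1}(f_j-f_{j+1})^2+2h_{r-1}f_{r-1}^2.$$
By Cauchy–Schwarz this is at least $h_if_i^2/r$ for each $i$, so $J^0\succeq r^{-2}I$.

Moreover, $J^0$ is similar to the nonnegative operator $\psi\mapsto\psi_{j-1}+(1+b_j)\psi_j+b_j\psi_{j+1}$, with $\psi_{-1}=\psi_0$ and $\psi_r=\psi_{r-1}$. Test it on $\psi_j=2^{-i}+2^{i-\ell}$, where $i\in[0,\ell)$ is the residue of $j-(\ell-1)/2$. Each entry is multiplied by at most $9/2+6\cdot2^{-\ell}$. Hence $\|J^0\|<\omega$.

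Let $P_j,S_j$ solve $f_{j+1}=(x-1-b_j)f_j-b_{j-1}f_{j-1}$, with $(P_0,P_{-1})=(1,1)$ and $(S_0,S_{-1})=(0,-1)$. Then
$$S_{j+1}P_j-S_jP_{j+1}=h_j.\tag{5}$$
Put $F=P_r-P_{r-1}=\det(x-J^0)$ and $S=S_r-S_{r-1}$. The spectral measure $\mu_0$ of $J^0$ at $e_0$ has Stieltjes transform $S/F$.

The transfer matrix $\mathsf T(x)$ over one period has determinant $2$. Write its trace as $2\sqrt2\cos\phi(x)$. Then
$$\mathsf T^t=u_t\mathsf T-2u_{t-1}I,\qquad u_t=2^{(t-1)/2}\frac{\sin t\phi}{\sin\phi}\in\mathbb Z[x].$$
It follows that $F=u_t\theta$, where $\theta=P_\ell-P_{\ell-1}$. At a root of $u_t$ the matrix $\mathsf T^t$ is scalar, so $|S|=2^{t/2}$ there.

Since $F(\omega)\ne0$, no $\omega'$ is a root of $F$, whatever $t$ is. So whenever $|\cos\phi(\omega')|<1$, the number $\phi(\omega')/\pi$ is irrational. By equidistribution, infinitely many $t$ keep all these numbers $t\phi(\omega')/\pi$ at distance at least $c$ from $\mathbb Z$. The roots of $u_t$ have $\cos\phi=\cos(\pi i/t)$ with $0<i<t$. For such $t$, every $\omega'$ and every root $z$ of $F$ therefore satisfy
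$$|F(\omega')|\ge c\,2^{t/2},\qquad|z-\omega'|\ge c\,t^{-2}.\tag{6}$$

**Inserting $\omega$.** Choose $\rho\in\mathbb Z[x]$ with $\deg\rho<\deg m$ and $\rho/(m'u_t)>0$ at every $\omega'$. There are finitely many sign patterns, so $\rho$ can be taken from a fixed finite list. Put $k=\ell\lfloor t/4\rfloor$ and
$$g=\frac SF+\frac{h\rho}{m\,u_t}=\frac{mS+h\theta\rho}{mF}.$$

At a root $z$ of $F$, the residue of $g$ is $\mu_0(z)$ times $1+h\theta\rho/(mS)$. This factor is $1$ at roots of $\theta$, and it is $1+o(1)$ at roots of $u_t$ by (6). The residue at $\omega'$ is at least $ch/|F(\omega')|$. So for large $t$, $g$ is the Stieltjes transform of a positive measure $\mu\ge\mu_0/2$.

The moments of $\mu$ and $\mu_0$ agree below order $\deg u_t=(t-1)\ell>2k$. Hence the Jacobi matrix $J$ of $\mu$ satisfies (a) and (b).

**Integrality.** Let $g_*$ be the Stieltjes transform of $J_*$ at $e_k$. The continued fraction for $g$ gives
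$$g=\frac{S_k-g_*S_{k-1}}{P_k-g_*P_{k-1}}.$$
The corresponding transform for $J^0$ is $A/B$, where $A,B\in\mathbb Z[x]$ are monic and $\deg B=r-k$. They satisfy $F=P_kB-P_{k-1}A$ and $S=S_kB-S_{k-1}A$. Substitution and (5) show that
$$g_*=\frac{mA+P_k\theta\rho}{mB+P_{k-1}\theta\rho}.$$
The denominator is monic because $2k+\ell<r$. So the characteristic polynomial of $J_*$ and all the moments $e_k\cdot J_*^ie_k$ are integral. Let $\Lambda$ be the dual of the lattice spanned by the vectors $J_*^ie_k$. Then $J_*\Lambda\subset\Lambda$, $e_k\in\Lambda$ and $e_k\cdot\Lambda\subset\mathbb Z$.

**Size of the lattice.** Let $h'_j$ be the least value of $\int p^2d\mu$ over monic $p$ of degree $j$. The basis $J_*^ie_k$ is triangular, and its diagonal entries have modulus $\sqrt{h'_{k+i}/h}\le\omega^i$. This gives the covolume bound. If $h'_j\ge h/2$ for $k\le j<r+\deg m$, then $\Lambda$ has a triangular basis with diagonal entries at most $\sqrt2$, which gives the covering radius.

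For $j<r$, that inequality follows from $\mu\ge\mu_0/2$. For $j\ge r$, write $p=Fp_1+p_0$ with $\deg p_0<r$. Since $p_1$ is monic of degree less than $\deg m$, some $\omega'$ has $|p_1(\omega')|\ge2c$. There are two cases.

- If $|p(\omega')|\ge c|F(\omega')|$, the atom at $\omega'$ contributes at least a constant times $h|F(\omega')|$. By (6), this exceeds $h$ for large $t$.
- Otherwise $|p_0(\omega')|\ge c|F(\omega')|$. Lagrange interpolation, (5), (6) and $\int P_{r-1}^2d\mu_0=2^t$ give
$$c\le\left|\frac{p_0(\omega')}{F(\omega')}\right|=2^{-t}\left|\int\frac{p_0(z)P_{r-1}(z)}{\omega'-z}\,d\mu_0(z)\right|\le Ct^22^{-t/2}\Big(\int p^2d\mu_0\Big)^{1/2}.$$
Again $\int p^2d\mu\ge h$ for large $t$. ∎

### F.3 Proof of Lemma 11

Index the coordinates by $0,\dots,s$, and write "poly" for a quantity bounded by a fixed power of $K$. Let $M$ be a power of two in $[K^C,2K^C]$, where $C$ is a large absolute constant. In Steps 1–3 the poly bounds do not depend on $C$.

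**Step 1: a real-valued solution.** Put $\delta=1/(2K)$ and $T=I-(Q-\delta I)/K$. This matrix has nonnegative entries and spectrum in $[0,1-\delta/K]$. So $\psi=\sum_{j\ge0}T^j\mathbf 1$ satisfies $1\le\psi_i\le\text{poly}$ and $T\psi=\psi-\mathbf 1$.

For each $i$, take a group of $M_i=\lceil M\psi_i^2/\psi_0^2\rceil$ independent uniform spins $\pm\frac12$. Let $X_i$ be $\sqrt{M/M_i}$ times their sum. Then $X_0\in\mathbb Z$, $\mathbb EXX^\top=\frac M4I$ and $|X|\le M\cdot\text{poly}$.

Consider the symmetric matrix with entry $T_{ij}/\sqrt{M_iM_j}$ between any spin of group $i$ and any spin of group $j$. For large $C$ its row sums are at most $1$. By Birkhoff's theorem it is an average of partial permutation matrices, and hence the mean of a random signed permutation matrix $\Pi$. By symmetry, we may assume that $\Pi^{-1}$ has the law of $\Pi$. Then $(\sigma,\Pi\sigma)$ is an exchangeable pair and
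$$\mathbb E[X(\Pi\sigma)\mid\sigma]=TX(\sigma).\tag{7}$$

**Step 2: lattice values.** Let $R=K^{10}$, and choose $v_i\in\Lambda$ with $|v_i-Re_i|\le K$ for $1\le i\le s$. These vectors span a sublattice of index at most $(2R)^se^K$.

By binary expansion in its cyclic factors, the quotient group consists of the subset sums of poly many nonzero elements. Let $\mathcal G$ consist of representatives of these elements of length at most $2sR$, the vectors $v_i$, and all their negatives. Every $w\in\Lambda$ is then a sum of at most $(1+|w|)\cdot\text{poly}$ elements of $\mathcal G$.

Every point $x\in\mathbb R^s$ is an average of lattice points within distance $2K$. Indeed, for each unit vector $u$, a lattice point $w$ within $K$ of $x+Ku$ has $(w-x)\cdot u\ge0$.

Put $\varepsilon=R^2/(sM)$, and use these averages to round $\sqrt{1-\varepsilon}\,(X_1,\dots,X_s)$ without bias to a point $Y\in\Lambda$. In the basis $(v_i)$, the missing covariance is
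$$\tfrac M4I-\mathbb EYY^\top=\tfrac1{4s}I+O(K^{-8}).$$

We supply it with an independent symmetric random vector $Z\in\Lambda$. Give each element of $\mathcal G$ a probability $1/\text{poly}$ so small that the remaining covariance keeps the displayed form. That matrix is diagonally dominant, so it is the second moment of a symmetric measure of mass at most $1/3$ on the vectors $\pm v_i$ and $\pm v_i\pm v_j$. Put the remaining probability, which is at least $1/2$, at $Z=0$.

Let $\pi$ be the law of the state $x=(\sigma,Y,Z)$, and let $\Phi=(X_0,Y+Z)$. The spins of group $0$ are independent of everything else, and
$$\mathbb E\Phi=0,\qquad\mathbb E\Phi\Phi^\top=\tfrac M4I,\qquad|\Phi-X|\le\text{poly}.\tag{8}$$

**Step 3: exact drift.** Let $q_0$ be the reversible chain that, at rate $K$, applies $\Pi$ and redraws $Y$ and $Z$. By (7) and (8),
$$\sum_{x'}q_0(x,x')\big(\Phi(x)-\Phi(x')\big)=(Q-\delta I)\Phi(x)+f(x),\qquad|f|\le\text{poly}.$$
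Reversibility and (8) imply that $\mathbb Ef=0$ and that $H=\mathbb Ef\Phi^\top$ is symmetric. Also $\|H\|\le\sqrt M\cdot\text{poly}$.

The matrix $\mathbb E[\Phi\,\mathrm{sgn}(X)^\top]$ is within poly of a diagonal matrix with entries $\mathbb E|X_i|\ge\sqrt M/4$. Hence some linear image $g$ of $\mathrm{sgn}(X)$ satisfies $\mathbb Eg=0$, $\mathbb E\Phi g^\top=I$ and $|g|\le\text{poly}/\sqrt M$. Define
$$q_1(x,x')=\pi(x')\big[\delta+f(x)\cdot g(x')+f(x')\cdot g(x)-g(x)^\top Hg(x')\big].$$
The bracket is symmetric, and it lies in $[\delta/2,2\delta]$ for large $C$. Direct summation gives
$$\sum_{x'}q_1(x,x')\big(\Phi(x)-\Phi(x')\big)=\delta\Phi(x)-f(x).$$
So $q_0+q_1$ is reversible, and for these rates the same sum is exactly $Q\Phi(x)$.

**Step 4: integer rows.** Run $\nu=h/M$ independent copies of this chain and add their functions $\Phi$. The $h$ spins of the groups $0$ are the spins in the statement, and everything else forms $\mathcal X$. It remains to check Definition 8.

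Fix a state $(x_1,\dots,x_\nu)$. A *move* consists of a copy $i$, a target $x'$ and a kind, $q_0$ or $q_1$. Its *step* $\Phi(x_i)-\Phi(x')$ lies in $\mathbb Z\oplus\Lambda$ and has length poly. The vector $q$ of rates of all moves has total step $b=Q\sum_i\Phi(x_i)$, which also lies in $\mathbb Z\oplus\Lambda$.

Let $\mathcal N$ be the affine space of real vectors that have total step $b$ and agree with $q$ on the $q_0$-moves. Measure a difference $d$ in $\mathcal N$ by $\max|d(i,x')|/\pi(x')$, the maximum being over the $q_1$-moves. Let $\mathcal C\subset\mathcal N$ consist of the vectors that are averages of nonnegative integer vectors of total step $b$. We must show that $q\in\mathcal C$.

It suffices to show that every $q'\in\mathcal N$ within $\delta/4$ of $q$ is within $\delta/8$ of $\mathcal C$. For if $q\notin\mathcal C$, some linear functional of norm one is nonpositive on $\mathcal C-q$. It equals $\delta/4$ at some such $q'-q$, and that $q'$ is at distance at least $\delta/4$ from $\mathcal C$.

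Fix such a $q'$. Call a $q_1$-move *spare* if its target has $Z=0$. Divide the spare moves into two classes according to the target's first spin in group $0$. Each class has $q'$-mass at least $\nu\delta/16$.

Consider the polytope of vectors between $\lfloor q'\rfloor$ and $\lceil q'\rceil$ that have total step $b$ and the same two class masses as $q'$. Its vertices have at most $s+3$ fractional entries. Rounding those entries at random writes $q'$ as the mean of a random nonnegative integer vector. This vector always has at least $\nu\delta/32$ moves in each class, counted with multiplicity. Its total step differs from $b$ by a lattice vector of length poly.

Write that error as a sum of poly many elements of $\mathcal G\cup\{\pm e_0\}$. For each summand, choose a different spare move uniformly from a suitable class and change its target. For a summand in $\mathcal G$, set $Z$ equal to it. For $\pm e_0$, flip the first spin of group $0$. The total step is now exactly $b$.

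Each move is chosen with probability at most $\text{poly}/\nu$. Each new target $x''$ comes from a unique old target $x'$, and $\pi(x')\le\text{poly}\cdot\pi(x'')$. So the mean of the corrected vector lies in $\mathcal C$, within $\text{poly}/\nu$ of $q'$. This distance is less than $\delta/8$ when $\kappa$ is large enough. ∎
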